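# On the Emergence Time of Induction Heads: A Tight Gradient-Flow Lower Bound for Smooth Transformers of Any Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Induction heads appear only after a long plateau in the training loss. Musat et al. (2025) proved that this plateau is quadratic in the context length for a three-parameter model. We show that a nearly quadratic barrier holds for every causal transformer with fixed depth and head count, uniformly smooth blocks, and bounded initial weights. MLPs, layer normalization and rotary embeddings are allowed.

The task is lookup among $N$ item-label pairs from $K$ equally frequent classes, with balanced labels and a uniform query. Let $L$ be the depth and $w$ the narrowest attention window imposed by masks and fixed biases. If the readout starts at zero, population gradient flow on all weights keeps the loss near chance for a time $\Omega(Kw/\log^{L-1}w)$. For distinct items and ordinary attention, this is $\Omega(N^2/\log^{L-1}N)$. A purpose-built network in the same class attains the bound for every $L\ge2$, even $K$, and $w$. If attention scores grow at most linearly with the weights, the exponent is unchanged for any initial readout of bounded norm. Under the same conditions, with ordinary attention, $k$-hop lookup takes time at least $N^{2k-o(1)}$.

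## 1 Introduction

Language models can use associations that they have seen only in their prompt (Brown et al., 2020). Olsson et al. (2022) linked this in-context learning (ICL) to *induction heads*, which continue $[\ldots,A,B,\ldots,A]$ with $B$. These circuits form late and abruptly, so it is natural to ask what sets the waiting time.

Musat et al. (2025) gave an answer in a minimal model. They trained three scalar parameters of a two-layer attention-only transformer, with orthonormal inputs and a query that always refers to the last of $N$ pairs. The emergence time was $\Theta(N^2)$. They left open whether MLPs, normalization, additive residual streams, learned embeddings or nonzero initialization change this law. They also suggested that bursty data and rotary embeddings might help by shortening an *effective* context length.

Solving further small models cannot settle these questions, because a larger model may find a faster route. We therefore bound all routes at once. Throughout, the depth and head count are fixed, the blocks are smooth, the initial weights are bounded, and training uses the population loss.

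Our results are the following:

1. We bound the **induction signal**, the difference between the true loss and the loss on scrambled targets (Section 3.2). At bounded weights it is $O(\kappa)$, where $\kappa=(1+\log w)^{L-1}/(Kw)$.
2. We prove a **lower bound on the emergence time with all weights trained** (Section 3.3). With balanced labels and a zero initial readout, the time is $\Omega(1/\kappa)$. It is at least $\kappa^{-1+o(1)}$ for any bounded readout if attention scores grow at most linearly with the weights.
3. We show that the zero-readout bound is **tight for this class of networks**, including the power of the logarithm (Section 3.4). This determines how much burstiness, locality and depth can help.
4. We extend the lower bound to **other objectives** with balanced labels (Section 4). Supervising every label lowers it by one logarithm. For $k$-hop lookup with ordinary attention, its exponent becomes $2k$.

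## 2 Transformers and Induction Heads

An induction head works in two steps. One head copies each item into the position of the label that follows it. A later head lets the query attend to the label that carries a matching item.

We will not assume that the model builds this circuit. We use only a property of the task. Consider four contexts, each followed by the query $a$:

$$
(a\,b)(a'\,b'),\qquad (a'\,b)(a\,b'),\qquad (a\,b')(a'\,b),\qquad (a'\,b')(a\,b).
$$

The answers are $b,b',b',b$. The answer is thus the exclusive-or of two bits, the order of the items and the order of the labels. A model can exploit it only through a mixed second difference in an item and a label. For that difference to be nonzero, the two tokens must meet somewhere in the network, and the result must reach the query. Our proofs measure how much weight diffuse attention gives to such meetings.

## 3 Induction Heads in Smooth Transformers

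### 3.1 Setup

#### 3.1.1 Data Distribution

We use $K$-way, $B$-shot episodes (Vinyals et al., 2016; Chan et al., 2022), with $K\ge2$ and $N=KB$. The number $B$ is the burstiness.

Class $c$ has an item $a_c$ and a label $b_c$. Their joint law is arbitrary, except that it must be invariant under permuting the labels while the items stay fixed. Independently, we draw a uniform arrangement $c_1,\dots,c_N$ in which each class occurs $B$ times, and a uniform query class $q$. The input is

$$
x=(a_{c_1},b_{c_1},\dots,a_{c_N},b_{c_N},a_q),\qquad n=2N+1 .
$$

The target is a vector $y(b_q)$ of norm at most one.

The loss of an output $f$ is $\Phi(f)-\langle f,y\rangle+\psi(y)\ge0$, with $\Phi$ convex. This covers cross-entropy, the logistic loss and $\frac12\|f-y\|^2$. We write $\mathcal L$ for the population loss.

**Definition 1. Scrambled Loss.** The scrambled loss $\bar{\mathcal L}$ replaces the target by $y(b_{q'})$, where $q'$ is a fresh uniform class. The *baseline* $\mathcal L_0$ is the infimum of the scrambled loss over all functions of the input.

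#### 3.1.2 Architecture

The network has $L$ layers with $H$ heads each:

$$
\begin{aligned}
h_i^0&=E_i(x_i),\\
z_i^{\ell,a}&=\sum_{j\le i}A^{\ell,a}_{ij}\,\varphi^{\ell,a}_{ij}\big(h_i^{\ell-1},h_j^{\ell-1}\big),\\
h_i^{\ell}&=F_i^\ell\big(h_i^{\ell-1},z_i^{\ell,1},\dots,z_i^{\ell,H}\big),\\
f&=Wh_n^L .
\end{aligned}
\tag{1}
$$

The maps $E,\varphi,F$ depend on trainable parameters $\theta$. The readout $W$ is a separate trainable matrix. We write $\vartheta=(W,\theta)$ and use Euclidean (Frobenius) norms on parameters.

Each $A^{\ell,a}$ is a fixed lower-triangular stochastic matrix, which we call an *attention prior*. It encodes the mask and any fixed bias.

**Justification.** For a softmax head with score $s_{ij}$ and value $v_j$, take $\varphi_{ij}=e^{s_{ij}}(1,v_j)$, and let $F$ divide by the first coordinate. The prior is then the attention pattern when all scores vanish. The map $F$ also contains the output projection, residual connection, normalization and MLP. Absolute positions enter through $E_i$, while rotary embeddings and learned relative biases enter through $\varphi_{ij}$.

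### 3.2 The Induction Signal

**Assumption 1. Attention Window.** For an integer $w$ with $2\le w\le n$, every prior satisfies $A_{ij}\le 2/\min(i,w)$.

Ordinary causal attention has $w=n$, with or without rotary embeddings (Su et al., 2024). Sliding windows of length at least $w$ qualify, as does ALiBi (Press et al., 2022) with slopes at most $1/w$. Every prior qualifies with $w=2$.

**Assumption 2. Smooth Blocks.** There is a function $M(r)\ge1$ such that the following hold whenever $\theta$ is within distance $r$ of its initial value.

- All embeddings have norm at most $M(r)$.
- Let each $h_i^0$ be any convex combination of embeddings that can occur at position $i$. Then every $\varphi$ and $F$ is $C^2$ near the point where (1) evaluates it. Its first and second derivatives in the activations have operator norm at most $M(r)$ there.

Standard blocks satisfy this uniformly in $N$, $K$ and $w$. Fix the width and the normalization constant $\epsilon>0$, and let the initial matrices and embedding vectors have bounded norm. Within distance $r$, each has norm $O(1+r)$. Normalization, GELU and SiLU have bounded derivatives of every positive order, and rotations are isometries. So only the exponential and the division can contribute more than a polynomial in $r$. If scores are bounded by $S(r)$ in absolute value, then

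$$
M(r)\le \mathrm{poly}(r)\,e^{O(S(r))}.
$$

The function $S$ is at most polynomial. Two cases will matter.

- **Linear scores, $S(r)=O(1+r)$.** Examples are capped scores, normalized queries and keys with a trainable scalar factor, and merged key-query matrices after gain-free normalization. The disentangled transformer used by Musat et al. (2025) is another, at any depth.
- **Quadratic scores, $S(r)=O(1+r^2)$.** This covers separate query and key matrices after gain-free normalization.

We set

$$
\lambda=1+\log w,\qquad \kappa=\frac{\lambda^{L-1}}{Kw}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $C,c$, depending only on $L$ and $H$, such that*

$$
\big|\mathcal L(W,\theta)-\bar{\mathcal L}(W,\theta)\big|\le C\,\|W\|\,M(r)^c\,\kappa
\qquad\text{whenever }\|\theta-\theta_0\|\le r .
$$

*Proof Sketch.* Exchanging two labels writes the left side as a sum of $B$ mixed second differences. We bound each by a random walk that starts at the query, descends through the layers according to the priors, and splits once. The main contribution comes from walks whose two branches end at adjacent positions. Their total weight is $O(\lambda^{L-1}/w)$, and a given pair belongs to one of the two exchanged classes with probability $2/K$. Appendix A has the full proof. ∎

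### 3.3 Training Dynamics

Theorem 1 does not yet give a long plateau. While the model corrects its initial output, its weights might travel far enough to sharpen attention. We show that they cannot travel far.

**Assumption 3. Population Training.** The loss is $C^2$ in $\vartheta$, and all parameters follow $\dot\vartheta=-\nabla\mathcal L$. We also allow gradient descent with step size $\eta\le1$, provided that each step has length at most one and lowers the loss by at least $\frac\eta2\|\nabla\mathcal L\|^2$. In that case, time means $\eta$ times the number of steps.

**Assumption 4. Available Baseline.** There is a readout $W_*$ with $\bar{\mathcal L}(W_*,\theta)=\mathcal L_0$ for every $\theta$.

This holds in two basic situations.

- **Balanced labels.** Every episode permutes the same multiset of labels, whose mean target is $\nabla\Phi(0)$. An example is cross-entropy with every label used equally often. The scrambled target is then independent of the input. Hence $W_*=0$ works for every architecture, and $\mathcal L_0$ is the chance loss.
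- **Arbitrary exchangeable labels with squared loss.** The best scrambled predictor is the mean target over the labels in the context. It suffices that one frozen head writes this mean into its own coordinates of $h_n^L$.

**Definition 2. Initial Offset.** Let

$$
D=\bar{\mathcal L}(\vartheta_0)-\mathcal L_0+\tfrac12\|W_0-W_*\|^2 .
$$

For the three losses above, $\nabla^2\Phi\preceq I$. Since $W_*$ minimizes $\bar{\mathcal L}(\cdot,\theta_0)$, we get $D\le\frac12(1+\sup_x\|h_n^L\|^2)\|W_0-W_*\|^2$. In particular, $D=0$ for balanced labels and a zero readout, whatever the other weights are.

**Theorem 2.** *Under Assumptions 1–4, there are constants $C,c\ge1$, depending only on $L$ and $H$, for which the following holds. Put*

$$
r=4+\sqrt{2D\big(1+\log(1+1/\kappa)\big)},\qquad \zeta=C\,(\|W_*\|+r)\,M(r)^c\,\kappa .
$$

*Then, at every time $t\le1/\zeta$,*

$$
\|\vartheta_t-\vartheta_0\|\le r\qquad\text{and}\qquad \mathcal L(\vartheta_t)\ge\mathcal L_0-\zeta .
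$$

*Proof Sketch.* The loss is convex in the readout. As a result, its excess over $\mathcal L_0+\zeta$ has a bounded time integral, however the features move. This limits the distance travelled while removing that excess to $O(\sqrt{D\log(1+t)})$. Afterwards, Theorem 1 leaves at most $2\zeta$ of loss to gain inside the ball. That pays for a further distance of at most $\sqrt{2\zeta t}$. Appendix B has the full proof. ∎

**Definition 3. Time until ICL.** Let $t_{\rm ICL}$ be the first time at which $\mathcal L\le\mathcal L_0/2$.

**Corollary 1.** *Under Assumptions 1–4, fix $L$, $H$ and the function $M$. Let $\kappa\to0$, with $\|W_*\|$, $D$ and $1/\mathcal L_0$ bounded.*

1. *If $D=O(1/\log(1/\kappa))$, then $t_{\rm ICL}=\Omega(Kw/\lambda^{L-1})$. This includes balanced labels with a zero readout.*
2. *If $M(r)\le e^{O(1+r)}$, as for linear scores, then $t_{\rm ICL}\ge(Kw)^{1-o(1)}$.*
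3. *If $M(r)\le e^{O(1+r^2)}$, as for quadratic scores, there is $c'=c'(L,H,M)$ such that $t_{\rm ICL}=\Omega(\kappa^{-1+c'D})$ whenever $c'D\le1/2$.*

*Proof.* In the three cases, $\zeta$ is respectively $O(\kappa)$, $\kappa\, e^{O(\sqrt{\log(1/\kappa)})}$ and $O(\kappa^{1-c'D})$. Each tends to zero, so eventually $\zeta<\mathcal L_0/2$. ∎

With distinct items and ordinary attention, $K=N$ and $w=2N+1$. The first two bounds become $\Omega(N^2/\log^{L-1}N)$ and $N^{2-o(1)}$.

### 3.4 Tightness

**Theorem 3.** *Fix $L\ge2$ and $\delta\in(0,1)$. Take any even $K$, any $B\ge1$ and any $2\le w\le n$. Use one-hot items, balanced labels $\pm1$, and the logistic loss. There is a network of the form (1), with two heads per layer, window $w$ and $M(r)\le e^{O(1+r)}$, on which gradient flow from a zero readout reaches loss $\delta$ in time*

$$
O\big(Kw/\lambda^{L-1}\big).
$$

*The implied constants depend only on $L$ and $\delta$.*

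*Proof Sketch.* The network combines an induction head with a path that averages item-label products $L-1$ times. It trains a scalar readout and one shared attention parameter. Repeated averaging favors early positions, where attention to the previous token is least diluted. This gives a gradient of order $\kappa$, which starts the growth of the attention parameter. The induction head then sustains that growth until the loss is small. Appendix C has the full proof. ∎

Corollary 1 and Theorem 3 together identify the best possible emergence time on this task. Among networks (1) of depth $L\ge2$ with a zero initial readout and a fixed, sufficiently large smoothness bound, it is

$$
\Theta\!\left(\frac NB\cdot\frac{w}{(1+\log w)^{L-1}}\right).
\tag{2}
$$

## 4 Induction Heads under Other Objectives

### 4.1 Supervising Every Label

Language models are trained at every position, so each long sequence also supplies short contexts. To model this, draw $c_1,\dots,c_{N+1}$ independently and uniformly. Predict $b_{c_{m+1}}$ from $Wh^L_{2m+1}$, and average the loss over $m=1,\dots,N$.

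**Theorem 4.** *For this objective with balanced labels, Theorems 1 and 2 hold with $\kappa$ replaced by $\lambda^L/(Kw)$.*

*Proof Sketch.* A prefix with $m$ pairs has signal $O\big(\lambda^{L-1}/(K\min(m,w))\big)$, and we average over $m$. See Appendix D.1. ∎

### 4.2 Multi-Hop Lookup

Fix $k\ge1$ and alphabets $X_0,\dots,X_k$ of size $N\ge2$. The context consists of $k$ consecutive tables of $N$ pairs. Table $j$ lists $X_{j-1}$ as items and $X_j$ as labels. All $2k$ orders are independent and uniform. The query is uniform in $X_0$, and the answer is found by following it through all the tables. Here $n=2kN+1$.

The scrambled target is the answer to a fresh uniform query. We take the targets in $X_k$ to be balanced, as they are for cross-entropy over $X_k$.

**Theorem 5.** *Suppose that $w=n$ and that Assumption 2 holds for derivatives up to order $2k$. Then Theorems 1 and 2 hold for $k$-hop lookup, with constants that also depend on $k$, and with $\kappa$ replaced by*

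$$
\kappa_k=(1+\log n)^{2kL+1}/N^{2k}.
$$

*Hence, for fixed $k$, cases 1 and 2 of Corollary 1 give $t_{\rm ICL}\ge N^{2k-o(1)}$.*

*Proof Sketch.* The answer is now an exclusive-or of $2k$ swaps, so we bound mixed derivatives of order $2k$. See Appendix D.2. ∎

## 5 Discussion

### 5.1 Where do the three factors come from?

**The factor $N/B$.** Only one pair in $K=N/B$ is relevant to the query. A head with bounded scores cannot single these pairs out.

**The factor $w$.** A pair is informative only if its item and label meet. Late in the context, bounded scores give the previous token a weight of $O(1/w)$.

**The logarithms.** At position $j\le w$, that weight can be of order $1/j$. Averaging over positions produces a harmonic sum, and each further layer can apply the same gain again.

### 5.2 What shortens the effective context length?

Equation (2) answers both suggestions of Musat et al. (2025) within our setting. The quadratic law is a product of two different lengths.

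Burstiness shortens the first length, which is the typical distance between items of one class. This confirms their suggestion. At fixed $N$, the optimal time falls by a factor of order $B$, rather than the $B^2$ obtained by substituting $N/B$ for $N$.

Rotary embeddings shorten neither length, because they leave the prior unchanged. At fixed width and bounded initialization, they cannot bring the exponent for distinct items below two. The same holds for any bounded positional embedding. A sliding window does change the prior, and Theorem 3 shows that a constant window can make the time linear in $K$.

## 6 Related Work

**Induction Heads.** The closest work is Musat et al. (2025), which supplies our question and the observation that causal averaging provides the first weak signal. Reddy (2024) introduced a three-parameter phenomenological model. Bietti et al. (2023), Nichani et al. (2024) and Chen et al. (2024) analyze staged training. Musat et al. (2026) extend the invariant subspace of the original paper to deeper models and more tasks. Gibson et al. (2026) predict how formation time scales in a reduced two-layer model on Markov data. The harmonic sum behind our $L=2$ logarithm appears in their analysis, and the averaging path in Theorem 3 resembles their encoder-pool-decoder circuit.

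**Plateaus.** Zucchet et al. (2025) obtain power laws in length and repetition for a single-layer model, and test such laws on associative recall. Varre et al. (2025) show that certain sub-$n$-gram solutions of a simplified transformer are nearly stationary. These results concern particular parameterizations. Theorem 2 controls the trajectory from initialization for a whole class of architectures.

**Limits of Transformers.** Hahn (2020) showed that a single token has influence $O(1/n)$ under bounded soft attention. Our Lemmas 1 and 3 are higher-order versions of this estimate. Lemma 1 uses the rollout matrices of Abnar and Zuidema (2020). Abbe et al. (2024) conjecture that learnability depends on how many tokens must be read jointly, and they prove hardness for a cycle task. Wang et al. (2025) prove a statistical-query lower bound for compositions with hidden permutations. Theorem 5 concerns one known target with exact gradients. Its obstruction lies in training, since transformers of small depth can represent multi-hop induction (Sanford et al., 2024).

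**Slow Gradient Flows.** Comparison with uninformative labels is a standard idea (Abbe and Sandon, 2020). So is bounding motion by the available energy (Bronsard and Kohn, 1990). Square-root-logarithmic path lengths are known for quadratic objectives (Gupta et al., 2021). Our path estimate needs convexity only in the readout.

## 7 Conclusion

Under gradient flow with balanced labels and a small initial readout, the nearly quadratic wait for induction is shared by all smooth transformers of fixed depth with ordinary attention and bounded initial weights. Up to logarithms, the best possible time is the number of classes times the attention window. Each added layer saves at most one logarithm, while each added hop raises the exponent of the lower bound by two.

## 8 Limitations

First, the results concern population gradient flow and stable gradient descent. They do not cover Adam, minibatch noise or very large steps. They bound the loss, and say nothing about the argmax of very small logits.

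Second, we require smoothness, which excludes ReLU and hard attention. The constants are exponential in the score bound and may be large at practical sizes. We report no experiments.

Third, Theorem 2 needs an available baseline and a uniform query. The query-last theorem of Musat et al. (2025) is therefore not a special case of ours.

Finally, Theorem 3 proves tightness for the class, using a purpose-built network with two trainable parameters. A given standard transformer may be slower. We prove no matching upper bounds for Theorems 4 and 5.

## Appendix A: Induction Signal, Full Proof for Theorem 1

### A.1 Summary

We bound mixed differences of the network by a kernel $Y$ built from the priors. We then estimate $Y$ on adjacent positions. Finally, we express $\bar{\mathcal L}-\mathcal L$ through mixed differences.

### A.2 Notation

Write $M=M(r)$. The relation $X\lesssim X'$ means $X\le CM^cX'$, with $C,c$ depending only on $L$ and $H$. Products, square roots and inequalities of vectors are entrywise. Define the stochastic matrices

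$$
P_\ell=\frac{I+\sum_aA^{\ell,a}}{H+1},\qquad G_\ell=P_\ell\cdots P_1,
$$

and the kernel

$$
Y(u,v)=\sum_{\ell=1}^L\sum_{m=1}^n(P_L\cdots P_{\ell+1})_{nm}\,(G_\ell)_{mu}\,(G_\ell)_{mv}.
$$

An empty matrix product is the identity. Since all the matrices are stochastic, $\sum_{u,v}Y(u,v)=L$.

### A.3 Mixed Differences

**Lemma 1.** *Let $U,V$ be disjoint sets of positions. Fix two choices of tokens on $U$, two choices on $V$, and all other tokens. Let $h(s,t)$, for $s,t\in\{0,1\}$, be the resulting values of $h_n^L$. Then*

$$
\|h(1,1)-h(1,0)-h(0,1)+h(0,0)\|\lesssim\sum_{u\in U,\,v\in V}Y(u,v).
$$

*Proof.* Interpolate the embeddings linearly, with $s\in[0,1]$ on $U$ and $t\in[0,1]$ on $V$. Taking suprema over the square, put

$$
p_i^\ell=\sup\|\partial_sh_i^\ell\|,\qquad \tilde p_i^\ell=\sup\|\partial_th_i^\ell\|,\qquad \pi_i^\ell=\sup\|\partial_s\partial_th_i^\ell\|.
$$

At the input, $p^0\le2M\mathbf 1_U$, $\tilde p^0\le2M\mathbf 1_V$ and $\pi^0=0$. Disjointness gives $p^0\tilde p^0=0$.

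Consider a head of layer $\ell$, and omit the superscript $\ell-1$. The chain rule gives

$$
\|\partial_sz_i\|\le M\sum_jA_{ij}(p_i+p_j),
$$

$$
\|\partial_s\partial_tz_i\|\le M\sum_jA_{ij}\big[\pi_i+\pi_j+(p_i+p_j)(\tilde p_i+\tilde p_j)\big].
$$

For a nonnegative vector $g$, both $g$ and $Ag$ are at most $(H+1)P_\ell g$. Applying the chain rule to $F$ therefore yields

$$
p^\ell\lesssim P_\ell p,\qquad \tilde p^\ell\lesssim P_\ell\tilde p,\qquad
\pi^\ell\lesssim P_\ell\pi+P_\ell(p\tilde p)+(P_\ell p)(P_\ell\tilde p).
$$

By induction, $p^\ell\lesssim G_\ell\mathbf 1_U$ and $\tilde p^\ell\lesssim G_\ell\mathbf 1_V$. Unrolling the third inequality gives

$$
\pi^L\lesssim\sum_{\ell=1}^LP_L\cdots P_{\ell+1}\big[(G_\ell\mathbf 1_U)(G_\ell\mathbf 1_V)\big].
$$

The mixed difference is the integral of $\partial_s\partial_th_n^L$ over the square, so its norm is at most $\pi_n^L$. ∎

### A.4 Adjacent Positions

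**Lemma 2.** $\sum_{j=2}^nY(j-1,j)\lesssim\lambda^{L-1}/w$.

*Proof.* Put $d_i=1/\min(i,w)$, so that $A_{ij}\le2d_i$ and $d_i\ge1/w$. Splitting each sum at $j=w$, we get

$$
(Ad)_i\le2d_i\lambda+\frac1w\le3\lambda d_i,
\tag{3}
$$

$$
(A\sqrt d)_i\le2d_i\sum_{j\le\min(i,w)}j^{-1/2}+w^{-1/2}\le5\sqrt{d_i}.
\tag{4}
$$

Expand $G_\ell=gI+R$. Here $0\le g\le1$, and $R$ is a nonnegative combination, of total weight at most one, of products of between $1$ and $\ell$ priors.

Row $i$ of a prior has Euclidean norm at most $\sqrt{2d_i}$. By the triangle inequality and (4), row $m$ of $R$ has norm at most $5^{\ell-1}\sqrt{2d_m}$.

For $m\ge2$, the $(m,m-1)$ entry of a product of priors is an average of entries $A_{j,m-1}$ of its last factor. These vanish unless $j\ge m-1$. Hence $R_{m,m-1}\le2d_{m-1}\le4d_m$.

Since $R_{m,m+1}=0$, Cauchy–Schwarz gives

$$
\sum_j(G_\ell)_{m,j-1}(G_\ell)_{mj}=gR_{m,m-1}+\sum_jR_{m,j-1}R_{mj}\lesssim d_m .
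$$

For $m=1$, the left side is zero. By (3), $P_\ell d\le3\lambda d$ for every $\ell$. The sum in the lemma is therefore $\lesssim\sum_{\ell=1}^L(3\lambda)^{L-\ell}d_n$, and $d_n=1/w$. ∎

### A.5 Exchanging Labels

Put $\Delta=y(b_q)-y(b_{q'})$, so $\|\Delta\|\le2$. The two targets have the same law. Hence

$$
\bar{\mathcal L}-\mathcal L=\mathbb E\langle f,\Delta\rangle .
$$

The event $q=q'$ contributes zero, so we condition on distinct $q,q'$.

Call the place of the $i$th pair *slot* $i$. We generate the arrangement in three steps:

1. Choose $B$ disjoint ordered couples of slots $(i_m,i_m')$ uniformly.
2. Fill the remaining slots uniformly with the other classes.
3. Draw independent uniform signs $\sigma_m$. Give couple $m$ the classes $(q,q')$ if $\sigma_m=+$, and $(q',q)$ otherwise.

The resulting arrangement is uniform.

Let $f(\sigma,\sigma')$ be the output when the items in the couples are placed according to $\sigma$ and their labels according to $\sigma'$. The true output is $f(\sigma,\sigma)$. Exchanging $b_q$ and $b_{q'}$ preserves the law, changes this output to $f(\sigma,-\sigma)$, and negates $\Delta$. Thus

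$$
\mathbb E\langle f,\Delta\rangle=\tfrac12\,\mathbb E\big\langle\mathbb E_\sigma[f(\sigma,\sigma)-f(\sigma,-\sigma)],\,\Delta\big\rangle .
$$

Pass from $\sigma'=\sigma$ to $\sigma'=-\sigma$ one coordinate at a time. In step $m$, fix the other signs and average over $\sigma_m$. Displaying only $(\sigma_m,\sigma_m')$, the result is

$$
\tfrac12\big[f(+,+)-f(+,-)-f(-,+)+f(-,-)\big].
$$

Lemma 1 applies with $U=\{2i_m-1,2i_m'-1\}$ and $V=\{2i_m,2i_m'\}$. Each couple is uniform among ordered pairs of distinct slots. Summing the $B$ steps gives

$$
|\bar{\mathcal L}-\mathcal L|\lesssim\|W\|\,B\Big[\frac1N\sum_iY(2i-1,2i)+\frac1{N(N-1)}\sum_{i\ne i'}Y(2i-1,2i')\Big].
$$

Lemma 2 bounds the first sum, and the second is at most $L$. Since $B/N=1/K$ and $w\le2N+1\le5(N-1)$, the right side is $\lesssim\|W\|\kappa$. ∎

## Appendix B: Emergence Time, Full Proof for Theorem 2

### B.1 Setup

Let $\mathcal B$ be the closed ball of radius $r$ around $\vartheta_0$. Put $\rho=\|W_0-W_*\|$, so $\rho\le\sqrt{2D}\le r$. On $\mathcal B$ we have $\|W\|\le\|W_*\|+2r$.

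By Theorem 1, we can choose $C$ so that $|\mathcal L-\bar{\mathcal L}|\le\zeta$ at both $(W,\theta)$ and $(W_*,\theta)$, for every $(W,\theta)\in\mathcal B$. Note that $\zeta\ge\kappa$.

Put $u=\mathcal L-\mathcal L_0-\zeta$. On $\mathcal B$,

$$
u\ge-2\zeta,\qquad
\langle\nabla_W\mathcal L,\,W-W_*\rangle\ge\mathcal L(W,\theta)-\mathcal L(W_*,\theta)\ge u .
\tag{5}
$$

The first inequality uses $\bar{\mathcal L}\ge\mathcal L_0$. The others use convexity in $W$ and Assumption 4. Also, $u(\vartheta_0)+\rho^2/2\le D$.

The first inequality in (5) is the claimed bound on the loss. It remains to show that the trajectory stays in $\mathcal B$.

### B.2 Gradient Flow

Suppose the trajectory lies in $\mathcal B$ on $[0,t]$, where $t\le1/\zeta$. We have $\dot u=-\|\dot\vartheta\|^2$. Let $t_1$ be the last time in $[0,t]$ at which $u\ge0$, or $t_1=0$ if there is none.

**Before $t_1$.** Suppose $t_1>0$. By (5), $\frac{d}{ds}\frac12\|W-W_*\|^2\le-u$, so $\int_0^{t_1}u\,ds\le\rho^2/2$. Integration by parts gives

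$$
\int_0^{t_1}(1+s)\|\dot\vartheta\|^2ds=u(0)-(1+t_1)u(t_1)+\int_0^{t_1}u\,ds\le D .
$$

By Cauchy–Schwarz, this part of the path has length at most $\sqrt{D\log(1+t)}\le r-4$.

**After $t_1$.** If $t_1<t$, then $u$ stays in $[-2\zeta,0]$ on $[t_1,t]$. Hence $\int_{t_1}^t\|\dot\vartheta\|^2ds\le2\zeta$. This part of the path has length at most $\sqrt{2\zeta t}\le\sqrt2$.

The total is less than $r$, so the flow cannot reach the boundary of $\mathcal B$ by time $1/\zeta$.

### B.3 Gradient Descent

Suppose $\vartheta_0,\dots,\vartheta_m\in\mathcal B$ and $\eta m\le1/\zeta$. Write $g_j=\nabla\mathcal L(\vartheta_j)$. Assumption 3 gives $\eta\|g_j\|^2\le2(u_j-u_{j+1})$. Together with (5), this implies

$$
\|W_{j+1}-W_*\|^2\le\|W_j-W_*\|^2-2\eta u_{j+1}.
$$

Let $m_1\le m$ be the last index with $u_{m_1}\ge0$, or zero if there is none. Then $\eta\sum_{j=1}^{m_1}u_j\le\rho^2/2$. Summation by parts and an integral comparison give

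$$
\sum_{j<m_1}(1+\eta j)\,\eta\|g_j\|^2\le2D,\qquad
\sum_{j<m_1}\frac{\eta}{1+\eta j}\le1+\log(1+1/\kappa).
$$

By Cauchy–Schwarz, the first $m_1$ steps have total length at most $r-4$. The next step has length at most one. The remaining steps up to index $m$ keep $u$ in $[-2\zeta,0]$, so their total length is at most $\sqrt{4\zeta\eta m}\le2$.

Thus $\|\vartheta_m-\vartheta_0\|\le r-1$, which implies $\vartheta_{m+1}\in\mathcal B$. Induction on $m$ finishes the proof. ∎

## Appendix C: Tightness, Full Proof for Theorem 3

### C.1 Summary

The network has a readout $\gamma$ and an attention parameter $\alpha$, both initially zero. We show that $\gamma$ reaches a constant, that $\alpha$ then reaches $(L-1)\log\lambda$, and that the loss then falls to $\delta$. Each stage takes time $O(1/\kappa)$. In this appendix, positive constants $c,C$ depend only on $L$ and $\delta$.

### C.2 Setup

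Embed the item of class $c$ as $(e_c,0)\in\mathbb R^{K+1}$, and a label $b\in\{\pm1\}$ as $(0,b)$. Let $y=b_q$. Let $J$ be the set of the $B$ label positions of the queried class.

**Previous-token head.** In layer 1, the prior at position $i$ is uniform on the last $\min(i,w)$ positions. The score is $\alpha\mathbf 1[j=i-1]$. The value is the item part of token $j$ if $j=i-1$, and zero otherwise. A label of class $c$ at position $j$ thus receives the key $\tau_je_c$, where

$$
\tau_j=\frac{e^\alpha}{e^\alpha+\min(j,w)-1}\ \ge\ \tau_*:=\frac{e^\alpha}{e^\alpha+w-1}.
$$

Item positions receive the key zero.

**Matching head.** In layer 2, one head has the uniform causal prior. Its score is $\alpha$ times the inner product of the current item with the key. Its value is the label coordinate. The labels in the context sum to zero, so its output at the query is $\mu_1y$, where

$$
\mu_1=\frac{Z}{n+Z},\qquad Z=\sum_{j\in J}\big(e^{\alpha\tau_j}-1\big).
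$$

**Averaging path.** The map $F^1$ multiplies each key by the label at its position. In each of layers $2,\dots,L$, a head with zero scores replaces these vectors by their average over the *first* $\min(i,w)$ positions. The final map takes the inner product with $e_q$. The result is $\mu_2y$, where

$$
\mu_2=\sum_{j\in J}g_j\tau_j,\qquad
g_j=\frac{\mathbf 1[j\le w]}{w}\sum_{j\le j_1\le\dots\le j_{L-2}\le w}\frac1{j_1\cdots j_{L-2}} .
$$

For $L=2$, the last sum is one. The weights $g_j$ sum to one.

The output is $f=\gamma\mu y$, with $\mu=\mu_1+\mu_2$. Unused heads output zero. Every prior satisfies Assumption 1. Apart from the softmax operations, all maps are linear or bilinear with bounded norm, and they act on bounded vectors. Scores are at most $|\alpha|$ in absolute value. Hence $M(r)\le e^{C(1+r)}$, uniformly in $K,B,w$.

### C.3 Loss Gradient

The loss on an example is $\log(1+e^{-2\gamma\mu})$. With $p=2/(1+e^{2\gamma\mu})$, gradient flow reads

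$$
\dot\gamma=\mathbb E[p\mu],\qquad \dot\alpha=\gamma\,\mathbb E[p\,\partial_\alpha\mu].
$$

The flow exists for all time, since $\|\vartheta_t\|^2\le t\,\mathcal L(\vartheta_0)$.

For $\alpha\ge0$, both $\mu_1$ and $\mu_2$ lie in $[0,1]$ and are nondecreasing in $\alpha$. So the flow stays in the nonnegative quadrant, and both parameters are nondecreasing. There we have

$$
\log(1+e^{-2\gamma\mu})\le e^{-2\gamma\mu}\le p\le2e^{-2\gamma\mu}.
\tag{6}
$$

Using $\partial_\alpha(\alpha\tau_j)\ge\tau_j$ and $B/n\ge1/(3K)$, we also get

$$
\partial_\alpha\mu_1=\frac{(1-\mu_1)^2}{n}\,\partial_\alpha Z\ \ge\ (1-\mu_1)^2\,\frac{\tau_*e^{\alpha\tau_*}}{3K}.
\tag{7}
$$

Comparing ordered with unordered sums gives, for $j\le w$,

$$
\frac{(\log(w/j))^{L-2}}{(L-2)!\,w}\le g_j\le\frac{\lambda^{L-2}}{w}.
$$

Let $w_0=w_0(L)$ be a large constant. Set $\alpha_1=(L-1)\log\lambda$ if $w\ge w_0$, and $\alpha_1=0$ otherwise.

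Suppose $w\ge w_0$ and $0\le\alpha\le\alpha_1$. For $w^{1/3}\le j\le w^{2/3}$, we have $e^\alpha\le j$, and hence $\tau_j(1-\tau_j)\ge e^\alpha/(8j)$. Each even position belongs to $J$ with probability $1/K$. Summing over this range gives

$$
\mathbb E\,\partial_\alpha\mu_2=\frac1K\sum_{j\text{ even}}g_j\tau_j(1-\tau_j)\ge c\,\kappa\,e^\alpha .
\tag{8}
$$

Since $\mu_2\ge\partial_\alpha\mu_2$ and $\mu_2$ is nondecreasing, (8) at $\alpha=0$ implies

$$
\mathbb E\mu_2\ge c\kappa\qquad\text{for all }\alpha\ge0 .
\tag{9}
$$

For $w<w_0$, the term $j=2$ alone gives (9).

### C.4 Emergence of $\gamma$

Put $\Gamma=\log(4/\delta)>1$. While $\gamma\le\Gamma$, (6) and (9) give $\dot\gamma\ge e^{-4\Gamma}c\kappa$. So $\gamma$ reaches $\Gamma$ in time $O(1/\kappa)$.

From now on, suppose $\gamma\ge\Gamma$ and that the loss still exceeds $\delta$. By (6), $\mathbb Ep\ge\delta$, while $p\le\delta/2$ whenever $\mu_1\ge1/2$. Hence $\mathbb E[p\,\mathbf 1(\mu_1<1/2)]\ge\delta/2$, and (7) gives

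$$
\dot\alpha\ge c\,\gamma\,\tau_*e^{\alpha\tau_*}/K .
\tag{10}
$$

We will use that $\tau_*\ge e^\alpha/(2w)$ for $\alpha\le\log w$, and $\tau_*\ge1/2$ for $\alpha\ge\log w$.

### C.5 Emergence of $\alpha$

This stage is empty if $w<w_0$. Let $w\ge w_0$, so that $\alpha_1\le\log w$. We claim that $\dot\alpha\ge c\kappa e^\alpha$ while $\alpha\le\alpha_1$.

If $\gamma\ge\lambda^{L-1}$, the claim follows from (10).

Otherwise, use $\tau_j\le e^\alpha/\min(j,w)$ and $e^{\alpha\tau_j}-1\le e^\alpha\tau_j$. On every example,

$$
\mu_1\le\frac Zn\le\frac{2\lambda e^{2\alpha}}w,\qquad \mu_2\le\frac{\lambda^{L-1}e^\alpha}w .
$$

Thus $\gamma\mu\le3\lambda^{3L}/w\le1$ when $w_0$ is large. By (6), $p\ge e^{-2}$, and the claim follows from (8).

Since $\int_0^\infty e^{-\alpha}d\alpha=1$, this stage takes time $O(1/\kappa)$.

### C.6 Reaching Low Loss

By (10), the further time for which the loss can exceed $\delta$ is at most

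$$
CK\int_{\alpha_1}^\infty\frac{d\alpha}{\tau_*e^{\alpha\tau_*}}\le CK\big(2we^{-\alpha_1}+4\big)=O(1/\kappa).
$$

The last step uses $\lambda^{L-1}\le Cw$. Adding the three stages proves the theorem. ∎

## Appendix D: Other Objectives, Full Proofs for Theorems 4 and 5

Appendix B uses the task only through the signal bound, convexity in $W$, and Assumption 4. Both objectives are convex in $W$, and balanced labels give $W_*=0$. So it suffices to prove the two signal bounds.

### D.1 Supervising Every Label

Consider the prediction at position $2m+1$, with $q=c_{m+1}$. As in Appendix A.5, the gap between the two losses is $\mathbb E\langle f,\Delta\rangle$, and we may condition on distinct $q,q'$.

Let $\bar f$ be the output averaged over $c_1,\dots,c_m$. Let $\bar f'$ be the same average after exchanging $b_q$ and $b_{q'}$. Label exchangeability gives $\mathbb E\langle f,\Delta\rangle=\frac12\mathbb E\langle\bar f-\bar f',\Delta\rangle$.

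Perform the exchange in one slot at a time. The slots are independent, so step $i$ changes the mean output by $1/K$ times an average of

$$
f(a_q,b_q)+f(a_{q'},b_{q'})-f(a_q,b_{q'})-f(a_{q'},b_q),
$$

where only the contents of slot $i$ are displayed.

Apply Lemmas 1 and 2 to the prefix of length $2m+1$, with $U=\{2i-1\}$ and $V=\{2i\}$. This prefix has window $\min(w,2m+1)$. The gap at this position is therefore

$$
\lesssim\frac{\|W\|\,\lambda^{L-1}}{K\min(w,2m+1)} .
$$

Finally, since $w\le3N$,

$$
\frac1N\sum_{m=1}^N\frac1{\min(w,2m+1)}\le\frac1w+\frac\lambda N\le\frac{4\lambda}w .\qquad∎
$$

### D.2 Multi-Hop Lookup

Here $\lambda=1+\log n$, and the constants in $\lesssim$ may also depend on $k$.

Let each input embedding move along a segment between two possible embeddings, with its own coordinate in $[0,1]$. For a set $S$ of positions, let $\partial_S$ differentiate once in each of their coordinates. Define

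$$
\omega_i(S)=\frac{\min(S\cup\{i\})}{\prod_{s\in S\cup\{i\}}s}\quad\text{if }S\subseteq\{1,\dots,i\},
$$

and $\omega_i(S)=0$ otherwise.

**Lemma 3.** *If $1\le|S|\le2k$, then $\|\partial_Sh_i^\ell\|\lesssim\lambda^{\ell|S|}\,\omega_i(S)$.*

*Proof.* We need two properties of $\omega$. First, for disjoint $S_1,S_2$,

$$
\omega_i(S_1)\,\omega_i(S_2)\le\omega_i(S_1\cup S_2).
\tag{11}
$$

Indeed, when the left side is nonzero, its denominator has one extra factor $i$. Its numerator has one extra factor, which is at most $i$.

Second,

$$
\sum_jA_{ij}\,\omega_j(S)\le2\lambda\,\omega_i(S).
\tag{12}
$$

This is immediate if $S$ is empty or $\max S\ge i$. Otherwise, let $s=\max S<i$. Then $\omega_j(S)=0$ for $j<s$, and $\omega_j(S)=\omega_s(S)/j$ for $j>s$. Since $A_{ij}\le2/i$, the sum is at most $\frac2i\,\omega_s(S)(1+\log i)\le2\lambda\,\omega_i(S)$.

We now induct on $\ell$. For $\ell=0$, the derivative vanishes unless $S=\{i\}$, and $\omega_i(\{i\})=1$.

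For $\ell\ge1$, the chain rule writes $\partial_S\varphi(h_i,h_j)$ as a sum over partitions of $S$, with each block differentiating $h_i$ or $h_j$. By induction and (11), its norm is

$$
\lesssim\lambda^{(\ell-1)|S|}\sum_{S'\subseteq S}\omega_i(S\setminus S')\,\omega_j(S').
$$

Average over $j$ with (12), and apply (11) again. This gives

$$
\|\partial_Sz_i\|\lesssim\lambda^{(\ell-1)|S|+1}\omega_i(S)\le\lambda^{\ell|S|}\omega_i(S).
$$

The chain rule for $F$ and one more use of (11) finish the step. ∎

**Applying the lemma.** Let $\Delta$ be the true target minus the scrambled target, so that $\bar{\mathcal L}-\mathcal L=\mathbb E\langle f,\Delta\rangle$. We may condition on the two queries being distinct. Their two chains then pass through two distinct rows of each table.

In each table, consider swapping the items of these two rows, and swapping their labels. Each of these $2k$ operations leaves the set of selected rows in every table unchanged. They are therefore commuting involutions of a finite uniform probability space. Each exchanges the endpoints of the two chains, and so negates $\Delta$.

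Average over the group that they generate. This bounds $|\mathbb E\langle f,\Delta\rangle|$ by $2\cdot4^{-k}$ times the expected norm of the mixed difference of $f$ in all $2k$ swaps.

The swaps act on disjoint pairs of positions. After linear interpolation of the embeddings, the mixed difference is an integral over $[0,1]^{2k}$ of a sum of $4^k$ terms $W\partial_Sh_n^L$. Each $S$ contains one position from each swap.

Let $i,i'$ be the selected rows of the first table. Each $S$ has two positions in that table, and the larger is at least $\min(i,i')$. Its other $2k-2$ positions exceed $2N$. Hence

$$
\omega_n(S)\le\frac1{n\,\min(i,i')\,(2N)^{2k-2}} .
$$

Each of $i,i'$ is uniform on $\{1,\dots,N\}$, so $\mathbb E[1/\min(i,i')]\le2\lambda/N$. Lemma 3 now gives

$$
|\bar{\mathcal L}-\mathcal L|\lesssim\|W\|\,\frac{\lambda^{2kL+1}}{N^{2k}}=\|W\|\,\kappa_k .\qquad∎
$$
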